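# Multi-label cuts with submodular boundary costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-label cooperative cuts charge every label for its own boundary. We study such energies when all labels share one boundary cost that is a nonnegative submodular function of the segment, so that the problem with two labels can be solved exactly. For $n$ variables, any number of labels, and costs given by value oracles, we show that the best approximation factor achievable in randomized polynomial time is $n^{1/4}$, up to logarithmic factors. This determines the dependence on $n$ for the submodular cost labeling problem of Chekuri and Ene.

## 1. Introduction

Exact MAP inference with two labels rests on submodularity, and much effort has gone into carrying its benefits over to larger label sets. For the pairwise Potts model, expansion moves [4] and rounding [14] lose only a factor of two. For higher-order potentials, the guarantees typically grow with the number of labels or the size of the cliques [8].

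Jegelka and Bilmes [12] proposed a general way to pass from two labels to many. Take a directed graph on the set $V$ of $n$ variables and a nondecreasing submodular function $f$ on its edges. Let $\Gamma(X)$ be the set of edges leaving $X$, and let $X_k=\{v : x_v=k\}$ be the *segment* of label $k\in\mathcal L$. With one $f$ for all labels, their model M2 is

$$E_f(\mathbf x)=\sum_{v\in V}\psi_v(x_v)+\sum_{k\in\mathcal L}h(X_k),\qquad h(X)=f(\Gamma(X)).$$

Their approximation factor contains the error of replacing $f$ by a sum of weights, which can be as large as the number of edges in a boundary.

Two difficulties meet in this energy. The function $h$ need not be submodular, which already forces a factor of about $\sqrt n$ with two labels [13]. In addition, there are many labels. We ask what the second difficulty costs by itself.

**Definition 1** (Submodular Cost Labeling [6]). *Given a nonnegative submodular function $h$ on $V$, and a nonnegative nondecreasing submodular function $g_k$ for each $k\in\mathcal L$, find a labeling that minimizes*

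$$E(\mathbf x)=\sum_{k\in\mathcal L}\big(g_k(X_k)+h(X_k)\big).\tag{1}$$

A function $h$ is submodular if $h(A\cup A')+h(A\cap A')\le h(A)+h(A')$ for all $A,A'$. The $g_k$ cover nonnegative unary potentials and label costs. A cooperative cut has a submodular $h$ if, for instance, it only couples edges that leave the same node. The uniform $P^n$ Potts potential [15] arises in this way, and its $h$ is not symmetric. With two labels, (1) is a submodular minimization problem.

Chekuri and Ene [6] gave an $O(\log n)$-approximation for symmetric $h$. For general $h$, Ene and Vondrák [9] obtained $O(|\mathcal L|\log n)$. They also showed that no factor is achievable, unless P = NP, if each label has its own $h$. For a fixed number of labels, a factor below $|\mathcal L|-1$ is Unique-Games-hard [9, 16]. For unrestricted label sets, we know of no earlier factor $o(n)$, and of no lower bound polynomial in $n$.

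**Theorem 1.** *Let $h$ and the $g_k$ be as in Definition 1, integer-valued, and given by value oracles.*

*(a) A randomized algorithm finds, with high probability, a labeling whose energy is within a factor $O(n^{1/4}\log^7 n)$ of the minimum. Its running time is polynomial in $n$, $|\mathcal L|$ and the bit length of the values.*

*(b) No randomized algorithm with polynomially many queries achieves a factor $o((n/\log n)^{1/4})$ with constant probability. This holds even if the $g_k$ are unary potentials and $h$ is an ordinary directed cut with auxiliary nodes, in a graph that is not revealed.*

Several other problems over general submodular functions have the threshold $\sqrt{n/\log n}$, among them sparsest cut [18] and linear ordering [1]. Labeling turns out to be polynomially easier than these.

Part (a) applies to every instance of M2 with a shared $f$ whose $h$ is submodular. Part (b) concerns algorithms that evaluate $h$ on sets of nodes. We make no claim about algorithms that are given the graph or can query $f$ on arbitrary sets of edges.

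## 2. Energies and partial labelings

We write $h(X\mid A)=h(X\cup A)-h(A)$ for marginal costs, and take logarithms to base two. We assume that $n$ exceeds a suitable constant. Otherwise, one can enumerate the partitions of $V$.

Let $u$ be submodular on a ground set $U$, with $u(\emptyset)=0$. We use the following standard facts [11]. A *base* of $u$ is a modular function $b\le u$ with $b(U)=u(U)$. The greedy algorithm finds one, and it is nonnegative if $u$ is nondecreasing. The Lovász extension $\hat u$ is positively homogeneous and subadditive, and $\hat u(a)=\int_0^\infty u(\{a>\theta\})\,d\theta$ for $a\ge0$. Submodular functions can be minimized in polynomial time, and so can the ratio $u(X)/|X|$ over nonempty $X$.

Call $u$ *normalized* if $u\ge0$ and $u(\emptyset)=u(U)=0$. Subtracting a base normalizes $u$. For normalized $u$, the value $\hat u(a)=\int_{\mathbb R}u(\{a>\theta\})\,d\theta$ does not change when a constant is added to $a$, and

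$$\max\{u(A\cup A'),\,u(A\cap A')\}\le u(A)+u(A').\tag{2}$$

Moreover, if a random set $R$ contains each element with probability at most $1/2$, then

$$\mathbb E\,u(X\cup R)\ge \tfrac12u(X),\qquad \mathbb E\,u(X\setminus R)\ge \tfrac12u(X).\tag{3}$$

This is a form of the sampling inequality in [10]. To see it, apply Jensen's inequality to $\hat u$. In both cases, the expected indicator vector has level set $X$ on an interval of length at least $1/2$.

We replace $g_k$ by $g_k-g_k(\emptyset)$, and $h$ by a normalization of $h-h(\emptyset)$. This lowers all energies by the same nonnegative constant $\sum_k g_k(\emptyset)+(|\mathcal L|-1)h(\emptyset)+h(V)$. It therefore suffices to approximate the new energy. The two-sided cost of a set is

$$\lambda(X)=h(X)+h(V\setminus X).$$

**Fractional partitions.** A *fractional partition* of a set $T$ is a nonnegative measure on subsets of $T$ in which the sets containing any given element have total mass one. For a fractional partition $\nu$ of $V$ and sets $A\subseteq A'$, define

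$$I(\nu;A,A')=\int h(S\cap A'\mid A)\,d\nu(S)-h(A'\mid A).$$

In particular, $I(\nu;\emptyset,V)=\int h\,d\nu$.

**Lemma 1.** *For $A\subseteq A'\subseteq A''$, it holds that $I(\nu;A,A')\ge0$ and*

$$I(\nu;A,A')+I(\nu;A',A'')\le I(\nu;A,A'').$$

*Proof.* The first statement is Shearer's inequality [7]. It follows from subadditivity of the Lovász extension of $h(\cdot\mid A)$. For the second, diminishing marginal costs give

$$h(S\cap A''\mid A)\ge h(S\cap A'\mid A)+h(S\cap A''\mid A'),$$

with equality for $S=V$. Integrate the inequality and subtract the equality. ∎

For the segments of a labeling and any set $R$, Lemma 1 yields

$$\sum_k h(X_k\cap R)-h(R)\le\sum_k h(X_k).\tag{4}$$

**Partial labelings.** A *partial labeling* is a family of disjoint sets $G_t$ with labels $k_t$, which may repeat. If $R$ is the set of remaining variables, its *cost* is

$$\sum_t (g_{k_t}+h)(G_t)+h(R).$$

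We then continue on $R$ with a normalization of the restriction of $h$. This lowers the boundary cost of every partition of $R$ by exactly $h(R)$. Hence the costs of successive partial labelings telescope to the sum of $g_{k_t}+h$ over all chosen sets. By subadditivity, this sum bounds the energy of the final labeling.

Fix a labeling $\mathbf x^*$ with segments $X_k^*$, and assume that we know a number $\Lambda>0$ with $E(\mathbf x^*)\le\Lambda$. By (4) and the monotonicity of the $g_k$, this inequality persists in every restricted instance. By (2), every union $X$ of segments of $\mathbf x^*$ has $\lambda(X)\le\Lambda$. We use two reductions.

*Peeling.* While some label $k$ and set $X$ satisfy $g_k(X)+\lambda(X)<\Lambda|X|/n^{3/4}$, give label $k$ to $X$ and restrict the instance. The total cost is at most $n^{1/4}\Lambda$. Since $g_k(X_k^*)+\lambda(X_k^*)\le\Lambda$, every segment of $\mathbf x^*$ has at most $n^{3/4}$ variables afterwards.

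*Merging.* If two variables cannot be separated by a set with $\lambda\le\Lambda$, they have the same label in $\mathbf x^*$, and we merge them into one variable. When no such pair is left, each ordered pair $(v,v')$ has a set $S_{vv'}$ with $h(S_{vv'})\le\Lambda$ that contains $v$ and not $v'$. Writing $X=\bigcup_{v\in X}\bigcap_{v'\notin X}S_{vv'}$ shows that $h(X)\le n^2\Lambda$ for all $X$.

From now on, $V$ is the current ground set, $m=|V|\le n$, and

$$E(\mathbf x^*)\le\Lambda,\qquad |X_k^*|\le n^{3/4}\ \text{ for all }k,\qquad h\le n^2\Lambda.\tag{5}$$

**Repair costs.** Let $p=n^{-1/4}$ and $B=160\,\Lambda\, n^{1/4}\log n$. The *repair cost* of a set $A$ is

$$r(A)=\min_{Y\supseteq A}\big\{\lambda(Y)+256B\,|Y|/m\big\}.\tag{6}$$

It is small when $A$ lies in a small set that can be cut off cheaply. The function $r$ is nondecreasing, with $r(\emptyset)=0$ and $r\le256B$. It is submodular, because the union and intersection of minimizers for $A$ and $A'$ are feasible for $A\cup A'$ and $A\cap A'$.

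Let $Q$ contain each variable independently with probability $p$. The value of $\mathbb E\,r(Q)$ decides which of two procedures labels a constant fraction of $V$.

If it is small, we round a convex relaxation, allow each variable to go wrong with probability $p$, and cut the errors off (Section 4). This needs a new inequality for submodular functions, which we prove in Section 3.

If it is large, we find cuts that roughly separate the segments on the sample $Q$. No small cheap set can contain much of the sample, so these cuts must also work for many other variables (Section 5). Section 6 combines the two procedures and proves the lower bound.

## 3. Lipschitz upper bounds

A fractional partition $\nu$ of $V$ defines a distance

$$d(v,v')=\nu\{S: v\in S,\ v'\notin S\}\le1 .$$

It obeys the triangle inequality, and it is symmetric because all variables are covered equally. If $h$ is a sum of edge weights, then $\hat h(\varphi)\le\int h\,d\nu$ holds edge by edge for every 1-Lipschitz function $\varphi$. This bound survives, up to logarithms, without any graph.

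**Theorem 2.** *Let $h$ be normalized and submodular on $V$, with $|V|\le n$ and $h\le n^2\Lambda$. Let $\nu$ be a fractional partition of $V$ with $\int h\,d\nu\le\Lambda$. If $|\varphi(v)-\varphi(v')|\le d(v,v')$ for all $v,v'$, then $\hat h(\varphi)=O(\Lambda\log^4n)$.*

We construct finer and finer fractional partitions that are cheap in terms of marginal costs, and then decompose $\varphi$ along them. The construction, which is needed only for the analysis, takes two claims. Empty sets are always discarded.

**Claim 1.** *Let $1/\varepsilon$ be a positive integer, and let $T\neq\emptyset$ have diameter at most $\varepsilon$. There is a fractional partition $\rho_T$ of $T$ such that*

1. *$\rho_T\{A: v,v'\in A\}\le0.9$ whenever $d(v,v')>\varepsilon/2$;*
2. *for every $R\subseteq V$, $\ \int h(A\mid R)\,d\rho_T(A)-h(T\mid R)\le\frac2\varepsilon\, I(\nu;R,R\cup T)$.*

*Proof.* Intersect all sets of $\nu$ with $T$. Fix $c\in T$ and put $a(v)=d(c,v)\in[0,\varepsilon]$ for $v\in T$. Split the measure as $\nu_1+\nu_0$, where $\nu_1$ holds the sets that contain $c$. Then $\nu_1$ has mass one and covers $v$ with mass $1-a(v)$, and $\nu_0$ covers $v$ with mass $a(v)$. The distance splits accordingly as $d=d_1+d_0$.

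For a function $y\ge0$ on $T$, let $\operatorname{lev}(y)$ be the measure formed by the level sets $\{y>\theta\}$ for $\theta\in[0,\max y)$. It covers $v$ with mass $y(v)$. Hence

$$\rho_0=\nu_0/\varepsilon+\operatorname{lev}(1-a/\varepsilon),\qquad \sigma=\nu_1+\operatorname{lev}(a)$$

are fractional partitions of $T$, and $\sigma$ has mass at most $1+\varepsilon$. Let $\rho_1$ be the image of the product of $1/\varepsilon$ copies of $\sigma$ under intersection. It is again a fractional partition. Set $\rho_T=(\rho_0+\rho_1)/2$.

The sets containing both $v$ and $v'$ have mass at most $1-d_0(v,v')/\varepsilon$ under $\rho_0$, and at most $e^{-d_1(v,v')/\varepsilon}$ under $\rho_1$. If $d(v,v')>\varepsilon/2$, then one of $d_0,d_1$ exceeds $\varepsilon/4$. This gives the first property, since $(1+e^{-1/4})/2<0.9$.

For the second, let $u$ be a normalization of $h(\cdot\mid R)$ on $T$. The left side of the inequality is $\int u\,d\rho_T$, and $I:=I(\nu;R,R\cup T)$ equals $\int u\,d\nu_0+\int u\,d\nu_1$. We have

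$$\hat u(1-a/\varepsilon)=\frac{\hat u(1-a)}{\varepsilon}\le\frac1\varepsilon\int u\,d\nu_1,\qquad \hat u(a)\le\int u\,d\nu_0 .$$

So $\int u\,d\rho_0\le I/\varepsilon$ and $\int u\,d\sigma\le I$. By (2), $\int u\,d\rho_1\le\varepsilon^{-1}(1+\varepsilon)^{1/\varepsilon}I\le eI/\varepsilon$. Averaging proves the claim. ∎

For a fractional partition $\mu$ of $V$, abbreviate

$$\Phi(\mu,R)=I(\mu;R,V)=\int h(T\mid R)\,d\mu(T)+h(R).$$

By Lemma 1, $\Phi(\mu,R)$ is nonnegative and does not increase when $R$ grows. Let $J=\lceil2\log n\rceil$.

**Claim 2.** *For $j=0,\dots,J$, there are fractional partitions $\mu_j$ of $V$ and random sets $R_j$ such that*

1. *$\mu_0$ is the unit mass on $V$, and $\mu_{j+1}$ arises from $\mu_j$ by replacing each set with a fractional partition of that set;*
2. *all sets of $\mu_j$ have diameter at most $2^{-j}$;*
3. *$R_j$ contains each variable with probability at most $1/2$;*
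4. *$\mathbb E\,\Phi(\mu_j,R_j)$ and $\mathbb E\,h(R_j)$ are $O(2^j\Lambda\log^3n)$.*

*Proof.* Start with $R_0=\emptyset$. Choose $\ell=O(\log n)$ with $0.9^\ell\le n^{-6}$, and put $\eta=1/(2J\ell)$. We pass from $j$ to $j+1$ in $\ell$ rounds with $\varepsilon=2^{-j}$.

Consider a round that starts with $(\mu,R)$. The new measure $\mu'$ replaces each set $T$ by $\rho_T$. It does not depend on $R$.

To define the new set $R'$, note that $\mu$ has mass at most $n$. Draw $T_1,\dots,T_n$ independently, each equal to $T$ with probability $\eta\mu(T)/n$ and empty otherwise. Put $R^i=R\cup T_1\cup\dots\cup T_i$, and let $R'=R^i$ for a uniformly random $i\in\{0,\dots,n-1\}$. A variable enters with probability at most $\eta$ per round, which gives the third property.

By Lemma 1, $\sum_{i=1}^n I(\nu;R^{i-1},R^i)\le I(\nu;\emptyset,V)\le\Lambda$. Taking expectations,

$$\eta\;\mathbb E\int I(\nu;R',R'\cup T)\,d\mu(T)\le\Lambda .$$

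Claim 1 now yields

$$\mathbb E\,\Phi(\mu',R')\le\mathbb E\,\Phi(\mu,R')+\frac{2\Lambda}{\varepsilon\eta}\le\mathbb E\,\Phi(\mu,R)+\frac{2\Lambda}{\varepsilon\eta}.\tag{7}$$

Given the earlier choices, step $i$ raises $h$ in expectation by $\frac\eta n\int h(T\mid R^{i-1})\,d\mu\le\frac\eta n\Phi(\mu,R)$. Therefore

$$\mathbb E\,h(R')\le\mathbb E\,h(R)+\eta\,\mathbb E\,\Phi(\mu,R).\tag{8}$$

After $\ell$ rounds, the sets containing a given pair at distance more than $\varepsilon/2$ have mass at most $n^{-6}$. So the sets of diameter more than $\varepsilon/2$ have mass at most $n^{-4}$. Replace each of them by its singletons. This raises $\Phi$ by at most $n^{-4}(n+1)n^2\Lambda\le\Lambda$, and the result is $\mu_{j+1}$. The current random set is $R_{j+1}$.

Summing (7) bounds $\mathbb E\,\Phi$ by $O(2^j\ell\Lambda/\eta)=O(2^j\Lambda\log^3n)$ at all times up to $(\mu_j,R_j)$. There are at most $1/(2\eta)$ rounds, so (8) gives the same bound for $\mathbb E\,h(R_j)$. ∎

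*Proof of Theorem 2.* Fix a point $c_T$ in every nonempty set $T$, and let

$$\varphi_j=\int\varphi(c_T)\,\mathbf 1_T\,d\mu_j(T).$$

Then $\varphi_0$ is constant. Also $|\varphi-\varphi_J|\le n^{-2}$, so $\hat h(\varphi-\varphi_J)\le2\Lambda$. It remains to show that $\hat h(\delta)=O(\Lambda\log^3n)$ for each difference $\delta=\varphi_{j+1}-\varphi_j$.

Let $\varepsilon=2^{-j}$. Each set $A$ of $\mu_{j+1}$ descends from a set $T\supseteq A$ of $\mu_j$, and the descendants of $T$ form a fractional partition of $T$. So $\varepsilon\pm\delta$ is obtained by integrating the vectors $\mathbf 1_A$ with coefficients

$$\varepsilon\pm\big(\varphi(c_A)-\varphi(c_T)\big)\in[0,2\varepsilon].$$

In particular, $|\delta|\le\varepsilon$. Fix an outcome $R$ of $R_{j+1}$, and let $u$ be a normalization of $h(\cdot\mid R)$ on $V$. Then

$$\hat u(\delta)+\hat u(-\delta)\le4\varepsilon\int u\,d\mu_{j+1}=4\varepsilon\,\Phi(\mu_{j+1},R).$$

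Every set $X$ satisfies

$$u(X)+u(V\setminus X)=h(R\cup X)+h(R\cup(V\setminus X))-h(R)\ge h(R\cup X)-h(R).$$

Integrating this over the level sets of $\delta$ gives

$$\int_{-\varepsilon}^{\varepsilon}h\big(R\cup\{\delta>\theta\}\big)\,d\theta\le4\varepsilon\,\Phi(\mu_{j+1},R)+2\varepsilon\,h(R).$$

By (3), the left side has expectation at least $\hat h(\delta)/2$. By Claim 2, the right side has expectation $O(\Lambda\log^3n)$. ∎

## 4. Rounding with repairs

**Lemma 2.** *Assume (5) and $\mathbb E\,r(Q)\le16B$. In polynomial time, and with probability $\Omega(1)$, one can find a partial labeling of at least $m/6$ variables with cost $O(\Lambda n^{1/4}\log^6n)$.*

We use the correlation gap [2, 5]. For a nonnegative nondecreasing submodular $r$, and any random set $D$ that contains each element with probability at most $p$, it states that

$$\mathbb E\,r(D)\le\tfrac{e}{e-1}\,\mathbb E\,r(Q).\tag{9}$$

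*Proof.* Solve the relaxation of [6]: minimize $\sum_k(\hat g_k+\hat h)(z^k)$ over vectors $z^k\ge0$ with $\sum_kz^k=\mathbf 1$. Its value is at most $\Lambda$. The nonempty level sets of the $z^k$ form a fractional partition $\nu$ of mass at most $m$. Each of its sets $S$ carries a label $k$, and $\int(g_k+h)(S)\,d\nu\le\Lambda$. Let $d$ be the distance of $\nu$.

*Clusters.* We grow balls as in [3], with $\Delta=p/(3\log n)$. Start with the pool $V$ and pick a center $c$ in it. Take the least $i\ge0$ for which the ball of radius $2(i+1)\Delta$ has at most twice as many pool elements as the ball of radius $2i\Delta$. Then $i\le\log n$. The pool elements of the smaller ball form a *core*. Delete the larger ball from the pool, and repeat until the pool is empty.

The cores contain at least $m/2$ variables and are more than $2\Delta$ apart. Draw $\theta$ uniformly from $[0,\Delta]$, and enlarge each core to the *cluster* of all variables within distance $\theta$ of it. The clusters are disjoint, and each lies within distance $p$ of its center.

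Fix any family of cores, and let $A$ be the union of their clusters. The distance to these cores is 1-Lipschitz, and so is its negative. Theorem 2 therefore gives

$$\mathbb E_\theta\,\lambda(A)=O(\Lambda\log^4n)/\Delta=O(\Lambda n^{1/4}\log^5n).\tag{10}$$

*Labels.* We apply Kleinberg–Tardos rounding [14] to the centers. Independently of $\theta$ and of each other, draw labeled sets $(k_t,S_t)$, $t=1,\dots,3m$, from $\nu/m$, where the missing mass goes to the empty set. Let $A_t$ be the union of the clusters whose center first appears in $S_t$. The errors are

$$D=\bigcup_t(A_t\setminus S_t).$$

A variable $v$ in the cluster of $c$ lies in $D$ with probability at most $d(c,v)\le p$. Let $Y\supseteq D$ attain $r(D)$. By (9), $\mathbb E\,r(D)\le32B$, so $\mathbb E\,\lambda(Y)\le32B$ and $\mathbb E|Y|\le m/8$.

Give label $k_t$ to $G_t=A_t\setminus Y$, and note that $G_t\subseteq S_t$. A center is missed with probability at most $e^{-3}<1/16$. The expected number of labeled variables is thus at least $\frac{15}{32}m-\frac18m>m/3$. With probability at least $1/5$, we label at least $m/6$ variables.

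*Cost.* Let $\omega$ be the largest number of sets $S_t$ that share a variable. Then $\omega\le\log n$ with probability $1-o(1)$. For any set $C$,

$$\sum_t h(S_t\cap C)\le\sum_th(S_t)-\sum_th(S_t\mid C)\le\sum_th(S_t)+\omega\,h(C).\tag{11}$$

The first step is submodularity. For the second, $\sum_th(S_t\mid C)$ is at least the Lovász extension of $h(\cdot\mid C)$ at $\sum_t\mathbf 1_{S_t}$. That vector has entries in $[0,\omega]$, and $h(\cdot\mid C)\ge-h(C)$.

Let $N$ be a uniformly random set of indices, and write $G_N=\bigcup_{t\in N}G_t$ and $A_N=\bigcup_{t\in N}A_t$. Let $G$ and $A$ be the unions over all indices. Given $t\in N$, the set $S_t\cap G_N$ consists of $G_t$ and further elements that each appear with probability at most $1/2$. By (3), $h(G_t)\le4\,\mathbb E_N\,h(S_t\cap G_N)$. Now apply (11) with $C=G_N=A_N\setminus Y$, and use (2):

$$\sum_th(G_t)\le4\sum_th(S_t)+4\omega\big(\mathbb E_N\lambda(A_N)+\lambda(Y)\big).$$

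Furthermore, $g_{k_t}(G_t)\le g_{k_t}(S_t)$ and $h(V\setminus G)\le\lambda(A)+\lambda(Y)$. So the cost is at most $4(\omega+1)$ times

$$\sum_t(g_{k_t}+h)(S_t)+\mathbb E_N\lambda(A_N)+\lambda(A)+\lambda(Y).$$

The families of cores that define $A$ and $A_N$ are independent of $\theta$. By (10), the last expression therefore has expectation $O(\Lambda n^{1/4}\log^5n)$. It exceeds ten times its expectation with probability at most $1/10$. All the required events thus hold together with probability at least $1/10-o(1)$. ∎

## 5. Sampled cuts and greedy labeling

**Lemma 3.** *Assume (5) and $\mathbb E\,r(Q)>16B$. In polynomial time, and with probability $\Omega(1)$, one can find a partial labeling of at least $m/512$ variables with cost $O(B)$.*

Sets $C_1,\dots,C_t$ divide $V$ into *atoms*, the classes of variables that none of the sets separates. We need three claims about atoms. The first is Razborov's argument for submodular complexity measures [17].

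**Claim 3.** *Every union $U$ of atoms satisfies $h(U)\le4\sum_i\lambda(C_i)$.*

*Proof.* Let $W$ and $W'$ be independent, uniformly random unions of atoms of $C_1,\dots,C_{i-1}$. Then $W''=(W\cap C_i)\cup(W'\setminus C_i)$ is a uniformly random union of atoms of $C_1,\dots,C_i$. Since $W'\setminus C_i=(W'\cup C_i)\cap(V\setminus C_i)$, we get

$$\mathbb E\,h(W'')\le\mathbb E\big[h(W\cap C_i)+h(W\cup C_i)\big]+h(V\setminus C_i)\le\mathbb E\,h(W)+\lambda(C_i).$$

So a uniformly random union of the final atoms has expected cost at most $\sum_i\lambda(C_i)$. It arises from $U$ by randomly removing atoms of $U$ and independently adding other atoms. Two uses of (3) show that its expected cost is at least $h(U)/4$. ∎

The second claim uses random modular weights to expose a hidden cut, an idea of Svitkina and Fleischer [18]. Here each segment can choose its side separately, so the loss depends only on the size of a segment.

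**Claim 4.** *Let $w\ge0$ be weights on $V$, not all zero, such that every segment of $\mathbf x^*$ has at most $s\le n$ variables of positive weight. In randomized polynomial time one can find sets with $\sum_i\lambda(C_i)\le26\sqrt s\,\Lambda\log n$ whose atoms $P$ satisfy, with probability $1-o(1)$,*

$$\sum_P\max_k w(P\cap X_k^*)\ge w(V)/2.\tag{12}$$

*Proof.* Scale so that $w(V)=1$, and start with the single atom $V$. In one trial, draw independent uniform signs $\xi_v$. For $v$ in an atom $P$ of positive weight, put

$$q_v=w_v\Big(\xi_v-\sum_{v'\in P}\frac{w_{v'}\xi_{v'}}{w(P)}\Big),$$

and put $q_v=0$ elsewhere. Minimize $\lambda(C)-13\sqrt s\,\Lambda\, q(C)$. If the minimum is negative, add the minimizer to the list of sets. Stop after $n$ consecutive unsuccessful trials.

Since $q(P)=0$ and $|q_v|\le2w_v$, every added set satisfies

$$\lambda(C)<26\sqrt s\,\Lambda\sum_P\min\{w(P\cap C),\,w(P\setminus C)\}.$$

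It thus splits an atom, and fewer than $n$ sets are added. When a variable of positive weight is on the lighter side, the weight of its atom at least halves. So over all added sets, these minima sum to at most $\sum_vw_v\log(1/w_v)\le\log n$. This proves the cost bound.

Suppose that (12) fails for the current atoms. For $v\in P\cap X_k^*$ of positive weight, let $\pi_v=w(P\cap X_k^*)/w(P)$. Then $\sum_vw_v\pi_v<1/2$. The coefficient of $\xi_v$ in $q(X_k^*)$ is $w_v(1-\pi_v)$ for such $v$. Khintchine's inequality $\mathbb E|\sum_v a_v\xi_v|\ge\|a\|_2/\sqrt2$ and the Cauchy–Schwarz inequality give

$$\mathbb E\,|q(X_k^*)|\ge\frac1{\sqrt{2s}}\sum_{v\in X_k^*}w_v(1-\pi_v).$$

Let $C^*$ be the union of the segments with $q(X_k^*)>0$. Then $q(C^*)=\frac12\sum_k|q(X_k^*)|$ is at most $1$ and has expectation at least $1/(6\sqrt s)$. With probability at least $1/(12\sqrt s)$, it is at least $1/(12\sqrt s)$. In that case the trial succeeds, because $\lambda(C^*)\le\Lambda$. The probability of ever stopping while (12) fails is at most $n(1-1/(12\sqrt s))^n=o(1)$. ∎

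Call the sets $P\cap X_k^*$ *cells*. The third claim turns atoms into labels. Its procedure knows the atoms, but neither the cells nor $Z$.

**Claim 5.** *Suppose that every union of cells has $h\le B$. Suppose also that some union $Z$ of cells uses at most one cell per atom and has $|Z|\ge m/128$. Then in polynomial time, and with probability at least $1/4$, one can find a partial labeling of at least $m/512$ variables with cost $O(B)$.*

*Proof.* Let $W$ be a uniformly random union of atoms, and let $F=V\setminus W$. For $G\subseteq F$, define

$$\kappa(G)=\sum_{P\subseteq F}\big[h(P\cap G\mid W)+h(P\setminus G\mid W)-h(P\mid W)\big],$$

$$\tau=2h(W)+\sum_{P\subseteq F}h(P\mid W).$$

The function $\kappa$ is submodular, symmetric and normalized on $F$, and it is additive across atoms. Marginal costs are subadditive on disjoint sets, so

$$\kappa(G)+\tau\ge h(W\cup G)+h(V\setminus G)\ge h(V\setminus G).\tag{13}$$

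In particular, $\tau\ge0$.

Whether an atom $P$ belongs to $W$ is a fair coin, independent of $W\setminus P$. Hence any union $U$ of cells satisfies

$$\mathbb E\sum_{P\subseteq F}h(U\cap P\mid W)=\mathbb E\sum_{P\subseteq W}h(U\cap P\mid W\setminus P)\le\mathbb E\,h(U\cap W)\le B.$$

The first inequality adds the sets $U\cap P$ one at a time and uses diminishing marginal costs.

Put $Z'=Z\cap F$. Applying the last bound to $U=Z$ and $U=V\setminus Z$ gives $\mathbb E[\kappa(Z')+\tau]\le4B$. By the symmetry between $W$ and $F$, we have $|Z'|\ge|Z|/2$ with probability at least $1/2$. So with probability at least $1/4$,

$$\kappa(Z')+\tau\le16B\qquad\text{and}\qquad|Z'|\ge m/256 .$$

Assume both. We label greedily, as in [19]. Let $G$ be the union of the sets chosen so far. While $|G|<m/512$, choose a label $k$ and a nonempty $X\subseteq F\setminus G$ that minimize $(g_k+h+\kappa)(X)/|X|$. Let $\Sigma$ be the sum of the numerators so far. By (2), $\kappa(G)\le\Sigma$.

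The candidates $Z_k=X_k^*\cap(Z'\setminus G)$ contain at least $m/512$ variables in total. By (4), (2) and (13),

$$\sum_k(g_k+h)(Z_k)\le\Lambda+h(Z')+h(V\setminus G)\le\Lambda+B+\tau+\Sigma .$$

Each atom meets at most one candidate, so

$$\sum_k\kappa(Z_k)=\kappa(Z'\setminus G)\le\kappa(Z')+\kappa(G)\le\kappa(Z')+\Sigma .$$

The best ratio is therefore at most $512(18B+2\Sigma)/m$. Choosing $X$ multiplies $18B+2\Sigma$ by at most $1+1024|X|/m$. All steps before the last contribute a factor of at most $e^2$ together, and the last contributes at most $1025$. Thus $\Sigma=O(B)$ at the end. By (13), the partial labeling costs at most $2\Sigma+\tau=O(B)$. ∎

*Proof of Lemma 3.* Draw $Q$. Since $r\le256B$, we have $r(Q)\ge8B$ with probability at least $1/32$. By (5) and a Chernoff bound, every segment of $\mathbf x^*$ has at most $s=2\sqrt n$ variables in $Q$, with probability $1-o(1)$. Assume both events.

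Let $w$ be a base of $r$ restricted to $Q$, extended by zero to $V$. Apply Claim 4 to $w$, and assume (12). The cells are the atoms of the sets $C_i$ together with $\lceil\log n\rceil$ unions of segments, obtained by numbering the nonempty segments in binary. By Claim 3, every union of cells has

$$h\le4\big(26\sqrt s\,\log n+\lceil\log n\rceil\big)\Lambda\le B.$$

Let $Z$ consist of one heaviest cell from each atom. By (12), $w(Z)\ge r(Q)/2\ge4B$. On the other hand, $Z$ is feasible in the definition (6) of $r(Z\cap Q)$, so

$$4B\le w(Z)\le r(Z\cap Q)\le\lambda(Z)+256B\,|Z|/m\le2B+256B\,|Z|/m .$$

Hence $|Z|\ge m/128$, and Claim 5 applies. ∎

## 6. Approximation factor

*Proof of Theorem 1(a).* Given $\Lambda$, peel once and then proceed in phases. A phase first merges variables, which establishes (5). It then runs the procedures of Lemmas 2 and 3, each $O(\log n)$ times. It keeps the cheapest result that labels at least $m/512$ variables, and restricts the instance. If there is no such result, this value of $\Lambda$ is abandoned.

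If $\Lambda\ge E(\mathbf x^*)$, then one of the two lemmas applies in each phase. With high probability, all variables are labeled after $O(\log n)$ phases of cost $O(\Lambda n^{1/4}\log^6n)$ each. Including peeling, the energy is $O(\Lambda n^{1/4}\log^7n)$.

We try powers of two for $\Lambda$, and return the best labeling found. The smallest guess makes this bound less than one, and the largest exceeds the energy of a constant labeling. If the optimum is positive, then some guess lies between it and twice its value. If it is zero, then the smallest guess yields energy zero, because energies are integers. ∎

For the lower bound, we hide a good labeling from the oracle. Arguments by indistinguishability were used for other problems in [13, 18].

**Lemma 4.** *Let $K\ge2$, and let $n$ be a multiple of $K^2$. There is a distribution on instances with $n$ variables and $K$ labels, of the form in Theorem 1(b), on which an algorithm with $q$ queries achieves a factor below $K/8$ with probability at most $(q+K)K\,e^{-n/(2K^4)}$.*

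*Proof.* Split $V$ into known groups $V_1,\dots,V_K$ of equal size. Let $\psi_v(k)=n$ if $v\in V_k$, and $\psi_v(k)=0$ otherwise. First consider the boundary cost

$$h_0(X)=\min\{K|X|,\ n-|X|\}.$$

Under $h_0$, every labeling has energy at least $n/2$. To see this, we may assume that it pays no unary cost, so each segment misses a whole group. If all segments have size at most $n/2$, then $h_0(X_k)\ge|X_k|$ for all $k$. Otherwise, the segments other than the largest contain at least $n/K$ variables together, and each costs at least $\min\{K|X_k|,n/2\}$.

Now give each $v\in V_j$ an independent, uniformly random label other than $j$. Let $Y_1,\dots,Y_K$ be the segments of this hidden labeling, and put $t=4n/K^2$. Build a graph with auxiliary nodes $a_1,\dots,a_K$ and $o$, and the following edges.

| edge | weight |
|---|---|
| $(v,a_k)$ for $v\in Y_k$ | $K$ |
| $(a_k,v)$ for $v\in Y_k$ | $1$ |
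| $(a_k,o)$ | $t$ |
| $(o,a_k)$ | $Kt$ |

Let $h_Y(X)$ be the least weight leaving a node set whose intersection with $V$ is $X$. As a partial minimum of a cut function, $h_Y$ is nonnegative and submodular. Explicitly,

$$h_Y(X)=\min_{N\subseteq\mathcal L}\Big\{\sum_{k\in N}|Y_k\setminus X|+K\sum_{k\notin N}|Y_k\cap X|+t\,|N|\cdot[N\ne\mathcal L]\Big\}.\tag{14}$$

The choices $N=\emptyset$ and $N=\mathcal L$ give $K|X|$ and $n-|X|$, so $h_Y\le h_0$. The choice $N=\{k\}$ gives $h_Y(Y_k)\le t$. The hidden labeling thus has energy at most $4n/K$.

Fix a query $X\notin\{\emptyset,V\}$. (On those two sets, both functions vanish.) Let $z_v=h_0(X)/|X|$ on $X$, and $z_v=-h_0(X)/(n-|X|)$ elsewhere. Then $-1\le z_v\le K$, $z(X)=h_0(X)$ and $z(V)=0$. For $N\ne\mathcal L$, the expression in (14) is at least

$$-\sum_{k\in N}z(Y_k\setminus X)+\sum_{k\notin N}z(Y_k\cap X)+t|N|=h_0(X)+\sum_{k\in N}\big(t-z(Y_k)\big).$$

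So $h_Y(X)=h_0(X)$ unless $z(Y_k)>t$ for some $k$.

The sum $z(Y_k)$ has independent terms that deviate from their means by at most $K$. Its mean is $-z(V_k)/(K-1)\le t/2$. Its variance is at most

$$\frac{\sum_vz_v^2}{K-1}\le\frac{(K+1)\,h_0(X)}{K-1}\le3n.$$

Bernstein's inequality gives

$$\Pr[z(Y_k)>t]\le\exp\Big(-\frac{(t/2)^2}{2(3n+Kt/6)}\Big)\le e^{-n/(2K^4)}.$$

Fix the random bits of the algorithm and run it on $h_0$. This determines at most $q$ queries and the $K$ segments of its output. Except with the stated probability, $h_Y$ agrees with $h_0$ on all these sets. The algorithm then returns the same labeling on $h_Y$, with energy at least $n/2$, while the optimum is at most $4n/K$. ∎

*Proof of Theorem 1(b).* Given a polynomial bound on $q$, take $K=\lfloor c\,(n/\log n)^{1/4}\rfloor$ for a small enough constant $c>0$. Apply Lemma 4 to the largest multiple of $K^2$ that is at most $n$, and pad with variables that affect no cost. The probability of a factor below $K/8$ is then $o(1)$. ∎
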